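# The worst-case number of MINRES iterations for saddle point matrices with a given distribution of small eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral bounds for saddle point matrices are mostly sought in order to predict the convergence of MINRES, yet the eigenvalues closest to zero do not determine this convergence. We consider all nonsingular symmetric matrices of norm at most one having at most $N_+(t)$ eigenvalues in $(0,t]$ and at most $N_-(t)$ in $[-t,0)$. The bounds $N_\pm$ vanish near zero, leave the eigenvalues in $[1/2,1]$ unrestricted, and are otherwise arbitrary. We prove that, in exact arithmetic, the worst-case number of iterations needed to reduce the residual by a factor $\delta\le 1/2$ equals $u(1)$ up to universal constant factors, where
$$tu'=\min(N_+,u/2)+\min(N_-,u/2),\qquad u(0+)=\log(1/\delta).$$
For saddle point matrices with scaled blocks, we deduce the order of the worst-case count from bounds on the numbers of small eigenvalues and singular values of the blocks. For orthonormal constraints, we express it through principal angles between the blocks. This gives a necessary and sufficient condition for the small eigenvalues of the (1,1) block to be harmless in the worst case.

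**Key words.** saddle point systems, MINRES, small eigenvalues, principal angles, residual polynomials

## 1. Introduction

We are interested in the number of iterations that MINRES [13] needs on a linear system with matrix
$$\mathcal A=\begin{bmatrix}A&B\\B^T&0\end{bmatrix}.\tag{1.1}$$
Here $A\in\mathbb R^{n\times n}$ is symmetric positive semidefinite, $B\in\mathbb R^{n\times m}$ has full column rank, and $A+BB^T$ is positive definite, so that $\mathcal A$ is nonsingular. Positive definite block diagonal preconditioning preserves this form, and we scale the blocks so that $\|A\|\le1$ and $\|B\|\le 1$. Throughout, arithmetic is exact, $\delta\in(0,1/2]$ is the required reduction of the residual in the 2-norm, and $\ell=\log(1/\delta)$.

Let $\mu_{\min}$ be the smallest eigenvalue of $A$ and $\sigma_{\min}$ the smallest singular value of $B$. If $\mu_{\min}>0$, the inclusion intervals of Rusten and Winther [15] lead to a bound of order $\ell/(\sigma_{\min}\sqrt{\mu_{\min}})$ on the number of iterations (see [18] for two-interval estimates). Ruiz, Sartenaer, and Tannier [14] asked when a few very small eigenvalues of $A$ really slow MINRES down. They exhibited the role of the principal angles between $\operatorname{Im}(B)$ and the corresponding invariant subspace, and they used these angles to bound the smallest positive eigenvalue of $\mathcal A$. Other bounds on this eigenvalue are given in [3, 10].

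One eigenvalue cannot settle the question, however. An isolated eigenvalue $\lambda$ may cost about $\log(1/\lambda)$ iterations, whereas a spectrum filling $[\lambda,1]$ costs about $\ell/\sqrt\lambda$.

Several tools take more of the spectrum into account. The classical one chooses a cut-off, places a root at each eigenvalue below it, and treats the others with a Chebyshev polynomial [1, 9]; see also [16, 17]. Beckermann and Kuijlaars [2] obtain asymptotic bounds for sequences of positive definite matrices from a constrained equilibrium problem. For a given spectrum, the worst-case residual is a maximum over subsets of the eigenvalues [6, 12], and on Parreau–Widom sets it can be estimated from both sides through Green's function [5]. To our knowledge, none of these results provides an explicit count that is of optimal order for every distribution of small eigenvalues.

The purpose of this paper is to give such a count. Suppose that a symmetric matrix of norm at most one is known to have at most $N_+(t)$ eigenvalues in $(0,t]$ and at most $N_-(t)$ in $[-t,0)$, where $N_\pm$ vanish near zero and nothing is assumed on $[1/2,1]$. We solve
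$$t\,u'(t)=\min\Big\{N_+(t),\frac{u(t)}2\Big\}+\min\Big\{N_-(t),\frac{u(t)}2\Big\},\qquad u(0+)=\ell .\tag{1.2}$$
We show that the largest possible number of iterations lies between $c\,u(1)$ and $C\,u(1)$. The constants $c,C>0$ depend neither on $N_\pm$, nor on $\delta$, nor on the dimension.

As a first example, let the eigenvalues of $A$ and of $B^TB$ lie in $[1/\kappa,1]$, with $\kappa\ge4$, and let there be at most $m$ constraints. The two-interval bound is $O(\kappa\ell)$. Placing a root at each negative eigenvalue gives $O(\sqrt\kappa\,(\ell+m\log\kappa))$. We shall see that the true worst case is of order
$$\min\Big\{\kappa\ell,\ \sqrt{\kappa\,\ell\,(\ell+m)}\Big\}.\tag{1.3}$$
For fixed $\delta$ and $m\approx\sqrt\kappa$, neither of the two bounds is better than order $\kappa$, while (1.3) is of order $\kappa^{3/4}$.

Section 2 fixes the notation and illustrates (1.2). Section 3 establishes the count for general symmetric matrices; the reader may wish to look first at Theorem 3.6, where the argument is assembled. Section 4 draws the conclusions for saddle point matrices. Two technical proofs are deferred to the appendices.

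## 2. Small eigenvalues and iteration counts

For a nonsingular symmetric matrix $S$, let
$$\rho_k(S)=\min\{\|q(S)\|:\ \deg q\le k,\ q(0)=1\},\qquad k_\delta(S)=\min\{k:\rho_k(S)\le\delta\}.$$
The relative MINRES residual at step $k$ is at most $\rho_k(S)$, with equality for some right-hand side [7]. Thus $k_\delta(S)$ is the number of iterations for the worst right-hand side. It is invariant under scaling of $S$ and cannot decrease when eigenvalues are added.

A *counting bound* is a nondecreasing, right-continuous function from $(0,\infty)$ to $\{0,1,2,\dots\}\cup\{\infty\}$ that vanishes near zero. Let $N=(N_+,N_-)$ be a pair of counting bounds. We denote by $\mathcal S(N)$ the set of nonsingular symmetric matrices, of any order and of norm at most one, having at most $N_+(t)$ eigenvalues in $(0,t]$ and at most $N_-(t)$ in $[-t,0)$, for all $t$. We assume that this set is not empty, and we put
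$$k_\delta(N)=\sup\{k_\delta(S):S\in\mathcal S(N)\}.$$
We write $f\lesssim g$ if $f\le Cg$ with a universal constant $C$, and $f\asymp g$ if also $g\lesssim f$.

The right-hand side of (1.2) is Lipschitz in $u$. The equation therefore has a unique locally absolutely continuous solution, which is nondecreasing in $t$, $\ell$, and $N_\pm$. Since $0\le tu'\le u$,
$$u(t)\le u(\vartheta t)\le\vartheta\,u(t)\qquad(\vartheta\ge1).\tag{2.1}$$
The solution for the dilated pair $N(\vartheta\,\cdot)$ is $u(\vartheta\,\cdot)$. Hence it suffices to know the eigenvalue bounds up to constant factors.

### 2.1. A few small eigenvalues and their cosines

Let $B$ have orthonormal columns, and let $A$ have $p$ eigenvalues $\mu_1\le\dots\le\mu_p$ below a cut-off $\gamma\le1/2$. Let $c_1\le\dots\le c_p$ be the cosines of the principal angles between their invariant subspace and $\operatorname{Im}(B)$. Theorem 4.2 will show that, when these data are regarded as lower bounds, the quantities to be counted are
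$$\eta_i=(1-c_i^2)\,\mu_i+c_i^2\,\gamma .\tag{2.2}$$
More precisely, the relevant pair is
$$N_+(t)=\#\{i:\eta_i\le t\}\ \ (t<\gamma),\qquad N_+(t)=\infty\ \ (t\ge\gamma),\qquad N_-=0 .\tag{2.3}$$
If $p\le\ell/2$, equation (1.2) reads $tu'=N_+$ below $\gamma$ and $tu'=u/2$ above it, so that
$$u(1)=\frac1{\sqrt\gamma}\Big(\ell+\sum_{i=1}^p\log\frac\gamma{\eta_i}\Big).\tag{2.4}$$
This has the familiar form of an outlier bound.

In the example of [14, section 2.1], $\gamma=0.101$ and the small eigenvalues are $10^{-8},10^{-6},10^{-4},10^{-2},10^{-1}$. The sum in (2.4) takes the following values.

| Cosines | $\sum_i\log(\gamma/\eta_i)$ |
|---|---|
| all equal to $1$ | $0$ |
| all equal to $0.3$ | $8.9$ |
| $10^{-4},10^{-3},10^{-2},10^{-1},0.3$ | $36.5$ |
| all equal to $0$ | $36.9$ |

The last two values almost coincide, as do the convergence profiles reported in [14].

### 2.2. Ill-conditioned constraint matrices

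For general $B$, Theorem 4.1 allows us to count the eigenvalues of $A$ with $N_+$ and those of $B^TB$ with $N_-$. In the example of the introduction, both bounds vanish for $t<1/\kappa$, and afterwards $N_+=\infty$ and $N_-=m$. The solution grows like $t$ as long as $u\le 2m$, and it then satisfies $tu'=u/2+m$. Therefore
$$u(1)=\begin{cases}(\ell+2m)\sqrt\kappa-2m,& 2m\le\ell,\\ \sqrt{8m\ell\kappa}-2m,&\ell\le 2m\le\ell\kappa,\\ \ell\kappa,&\ell\kappa\le 2m,\end{cases}$$
which is of the order (1.3).

Next take power laws $N_+(t)=\lfloor(\kappa t)^\alpha\rfloor$ and $N_-(t)=\lfloor(\kappa t)^\beta\rfloor$ for $t<1/4$, with no restriction beyond $1/4$. Assume that $\alpha\ge\beta>0$ and $\beta\ne1/2$. For fixed $\alpha,\beta,\delta$ and large $\kappa$, the value $u(1)$ is of order $\kappa^\chi$, where
$$\chi=\min\{\alpha,\ \max(\beta,\tfrac12),\ 1\}.$$
The three upper bounds follow from $tu'\le N_++N_-$, $tu'\le u/2+N_-$, and $tu'\le u$ on $(0,1/4)$, together with (2.1). The lower bound holds because $\min(\ell,1)(\kappa t)^\chi$ is a subsolution on $[1/\kappa,1]$. Thus the same extreme eigenvalues are compatible with very different powers of $\kappa$.

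## 3. The iteration count for symmetric matrices

We associate a subharmonic function with each finite set of eigenvalues. Its Riesz mass measures the number of iterations, and its circular mean plays the role of $u$. Subsection 3.1 gives relations valid for every set, and subsection 3.2 gives an additional relation for the worst one. Subsection 3.3 shows that these relations determine the circular mean of the worst set up to a constant factor.

### 3.1. General relations for a set of nodes

Let $k\ge2$, and let $X$ be a set of $k+1$ nonzero real numbers, called nodes. The values at zero of its Lagrange basis polynomials are
$$L_x=\prod_{x'\in X\setminus\{x\}}(1-x/x')^{-1},\qquad x\in X .$$
Number the nodes on each half-axis outward from zero. Then $L_x$ has the sign $(-1)^{j-1}$ at the $j$th node of either half-axis.

Put $\Lambda(X)=\sum_{x}|L_x|$. We use the known formula
$$\rho_k(S)=\max\{1/\Lambda(X):\ X\subset\operatorname{spec}(S),\ \#X=k+1\},\tag{3.1}$$
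in which the maximum is zero if there is no such $X$; see [6, 12]. The inequality "$\ge$" follows from $q(0)=\sum_xL_xq(x)$. Equality follows from the alternation theorem [5, Theorem 3.2], by which the optimal polynomial equals $\rho_k(S)\operatorname{sign}L_x$ on some such set $X$.

We call $X$ *admissible* if $\operatorname{diag}(X)\in\mathcal S(N)$. This means that $X\subset[-1,1]$ and that the $j$th node $x$ of sign $\varepsilon\in\{+,-\}$ satisfies $N_\varepsilon(|x|)\ge j$.

Let $P$ be the polynomial of degree at most $k$ with $P(x)=\operatorname{sign}L_x$ on $X$. Then $P(0)=\Lambda(X)$. This value exceeds $1$, because $\sum_x L_x=1$ and some $L_x$ is negative. As in [5], we compose $P$ with Green's function of $[-1,1]$:
$$G(z)=\int_{-1}^1\log\big|2(P(z)-w)\big|\,\frac{dw}{\pi\sqrt{1-w^2}},\qquad z\in\mathbb C .$$
This function is continuous, nonnegative, and subharmonic. It vanishes exactly where $P(z)\in[-1,1]$, it is harmonic elsewhere, and
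$$G(0)=\operatorname{arccosh}\Lambda(X)>0.\tag{3.2}$$
Its Riesz measure $\nu=\Delta G/(2\pi)$ is the average over $w$ of the counting measures of the roots of $P-w$, and it has no atoms. We write $\nu_+(t)=\nu((0,t])$ and $\nu_-(t)=\nu([-t,0))$.

**Lemma 3.1.** *The zeros of $G$ are real. If $X$ is admissible, then*
$$\nu_\pm\le N_\pm\qquad\text{and}\qquad k-1\le\nu_+(1)+\nu_-(1)\le k .\tag{3.3}$$
*Moreover, $P\ge1$ on the component of $\mathbb R\setminus X$ containing zero.*

*Proof.* Let $-1<w<1$. Between two consecutive nodes of the same sign, $P-w$ has an odd number of roots. There are $k$ such intervals if all the nodes have the same sign, and $k-1$ otherwise. Each interval therefore contains exactly one root.

At most one further root exists. It can occur only if both half-axes carry nodes, and it is real. It cannot lie between the two nodes adjacent to zero, since $P=1$ at both of them and the number of roots between them is even. It thus lies beyond an outermost node.

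Consequently all the roots are real, and the number of roots in $(0,t]$ or $[-t,0)$ never exceeds the number of nodes there. Averaging over $w$ gives (3.3), and letting $w\to\pm1$ shows that all the zeros of $G$ are real. Finally, on the component containing zero, $P$ omits $(-1,1)$ and $P(0)>1$. ∎

We now introduce four weighted means of $G$, one for each subset $D\subset\{+,-\}$. The reader should think of $D$ as the set of half-axes on which the spectrum is dense at the scale considered. Set
$$\varphi_\emptyset=1,\qquad \varphi_{\{+\}}=|\sin(\theta/2)|,\qquad\varphi_{\{-\}}=|\cos(\theta/2)|,\qquad\varphi_{\{+,-\}}=|\sin\theta| ,$$
and
$$J_D(t)=\frac1{2\pi}\int_0^{2\pi}G(te^{i\theta})\,\varphi_D(\theta)\,d\theta,\qquad J=J_\emptyset .$$
The function $J$ is nondecreasing and equals $G(0)$ near zero. Whenever $D$ is given, we abbreviate
$$\omega=\tfrac12\#D,\qquad \bar\nu=\sum_{\varepsilon\notin D}\nu_\varepsilon .$$

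The next lemma is proved in Appendix A. Its last part is Jensen's formula for $D=\emptyset$, and it is a version of Carleman's formula otherwise (see [11]).

**Lemma 3.2.** *There is a universal constant $C_0\ge1$ such that the following hold for all $t>0$ and all $D$.*

(a) *$J_D(t)\le J(t)\le\max_{|z|\le t}G(z)\le C_0J_D(t)$, and $\nu_+(t)+\nu_-(t)\le C_0J(t)$.*

(b) *If $G(\varepsilon r)=0$ for all $r\in[t/2,t]$, then $J(t)\le C_0\,\nu_\varepsilon(t)$.*

(c) *One has*
$$tJ_D'(t)-\omega J_D(t)=\int_0^t\Big(\frac rt\Big)^{\omega}d\bar\nu(r)-\frac\omega\pi\sum_{\varepsilon\in D}\int_0^t\Big(\frac rt\Big)^{\omega}G(\varepsilon r)\,\frac{dr}r .\tag{3.4}$$

### 3.2. Specific relations for the worst set of nodes

Suppose that admissible sets of $k+1$ nodes exist. Then one of them minimizes $\Lambda$. Indeed, admissible nodes stay away from zero, the conditions $N_\varepsilon(|x|)\ge j$ are closed by right continuity, and $\Lambda\to\infty$ when two nodes collide. We call a minimizer *extremal*.

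For an extremal set, the counting bound is attained wherever $G$ is positive. This resembles the complementarity in the constrained equilibrium problem of [2], but it concerns cumulative counts and holds exactly for finite $k$. The proof is an exchange step in the manner of Remez (see [4]).

**Lemma 3.3.** *Let $X$ be extremal, $0<t\le1$, and $\varepsilon\in\{+,-\}$. Then*
$$G(\varepsilon t)>0\quad\Longrightarrow\quad\nu_\varepsilon(t)=N_\varepsilon(t),\tag{3.5}$$
*and*
$$\min\{N_\varepsilon(t/2),\,J(t)\}\le C_0\,\nu_\varepsilon(t).\tag{3.6}$$

*Proof.* By symmetry, take $\varepsilon=+$. Assume that $G(t)>0$, that is, $|P(t)|>1$. Suppose that $X'$ is obtained from $X$ by exchanging one node for $t$, and that the signs of $P$ on $X'$ still read $+,-,+,\dots$ outward on each half-axis. With $L'_x$ denoting the Lagrange values of $X'$, we have
$$\Lambda(X)=P(0)=\sum_{x\in X'}|L'_x|\,|P(x)|>\Lambda(X').$$
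Hence no such set $X'$ is admissible.

Let $x_1<x_2<\cdots$ be the positive nodes, and let $j$ of them lie below $t$. We claim that $P(t)$ has the sign $(-1)^j$. For $j=0$ this follows from Lemma 3.1. For $j\ge1$, the opposite sign would allow us to move $x_j$ outward to $t$, which preserves admissibility. The claim follows. It shows that $P-w$ has at least $j$ roots in $(0,t)$ for every $w\in(-1,1)$, and so $\nu_+(t)\ge j$.

Suppose now that $N_+(t)\ge j+1$. If $x_{j+1}$ exists, exchange it for $t$. Otherwise exchange the outermost negative node for $t$; such a node exists, since $j\le\nu_+(t)\le k$. In both cases the new set is admissible and has the required signs, which is impossible. Thus $N_+(t)\le j\le\nu_+(t)$, and (3.3) gives (3.5).

To prove (3.6), note that if $G(r)>0$ for some $r\in[t/2,t]$, then $\nu_+(t)\ge N_+(r)\ge N_+(t/2)$. If there is no such $r$, Lemma 3.2(b) applies. ∎

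### 3.3. Comparing approximate solutions

The function $J$ does not solve (1.2), but it shares two properties with the solution. Let $y$ be a positive nondecreasing function on $(0,1]$, and let $C\ge1$.

We say that $y$ has *property* (U) with constant $C$ if, for all $D$ and all $0<a<b\le1$,
$$y(b)\le C\Big[\Big(\frac ba\Big)^{\omega}y(a)+\sum_{\varepsilon\notin D}\int_a^b\Big(\frac bt\Big)^{\omega}N_\varepsilon(t)\,\frac{dt}t\Big].\tag{U}$$
We say that $y$ has *property* (L) with constant $C$ if
$$\Big(\frac ba\Big)^{\omega}y(a)+\sum_{\varepsilon\notin D}\int_a^b\Big(\frac bt\Big)^{\omega}\min\{N_\varepsilon(t),y(t)\}\,\frac{dt}t\le C\,y(b)\tag{L}$$
for all $D$ and $0<a<b\le1$ such that $N_\varepsilon\ge Cy$ on $(a,b)$ for every $\varepsilon\in D$. Both properties persist when $C$ is increased.

The following lemma is proved in Appendix B.

**Lemma 3.4.** *With a universal constant, $u$ has properties* (U) *and* (L)*, the function $J$ has property* (U) *for every admissible $X$, and $J$ has property* (L) *for every extremal $X$.*

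The appropriate set $D$ may change arbitrarily often as $t$ increases, and each change costs a constant factor in these inequalities. The key point is that the losses do not accumulate. Because $N_\varepsilon$ is nondecreasing, a half-axis can pass from dense to sparse only slowly, and during this passage earlier errors are damped.

**Lemma 3.5.** *Let $v$ have property* (U)*, and let $y$ have properties* (U) *and* (L)*, all with constant $C$. If $v\le Cy$ near zero, then $v(1)\le C'y(1)$, where $C'$ depends only on $C$.*

*Proof.* Set $T=6C^{11}$ and $R=e^T$. Fix $t_0\in(0,1)$ with $v(t_0)\le Cy(t_0)$.

*Step 1: a partition.* For each sign $\varepsilon$, consider the points $\tau\in[t_0,1]$ at which $N_\varepsilon(\tau)<Cy(\tau)$. Let $F_\varepsilon$ be the closure of the union of the corresponding intervals $[\tau/R,\tau]$. It is a finite, possibly empty, union of disjoint intervals $[\alpha,\beta]$ with $R\alpha\le\beta\le1$. Within $[t_0,1]$ it has two properties.

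1. We have $N_\varepsilon\ge Cy$ outside $F_\varepsilon$, and also on the initial part $[\alpha,R\alpha)$ of each component. Indeed, a point $\tau$ in that part would extend the component to the left of $\alpha$.
2. We have $N_\varepsilon\le C^2R\min\{N_\varepsilon,y\}$ almost everywhere on $F_\varepsilon$. Indeed, for $t\in[\tau/R,\tau]$, property (U) with $D=\{+,-\}$ gives $N_\varepsilon(t)\le N_\varepsilon(\tau)<Cy(\tau)\le C^2R\,y(t)$.

The endpoints of the components of $F_+$ and $F_-$ cut $[t_0,1]$ into finitely many pieces. In the interior of each piece $[a,b]$, the set $D=\{\varepsilon:t\notin F_\varepsilon\}$ is constant. By property 1, (L) applies to $y$ with this $D$ on every subinterval of the piece.

*Step 2: the estimate on one piece.* We combine (U) for $v$, property 2, and (L) for $y$. This gives
$$\frac{v(b)}{y(b)}\le q\,\frac{v(a)}{y(a)}+C^4R,\qquad\text{where}\quad q=C\Big(\frac ba\Big)^{\omega}\frac{y(a)}{y(b)}\le C^2 .\tag{3.7}$$

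Call the piece *good* if, for some $\varepsilon\notin D$, one has $N_\varepsilon\ge y$ on a subinterval $I$ with $\int_Idt/t\ge T/3$. Property (L) on $[a,t]$ gives $y(t)\ge C^{-1}(t/a)^\omega y(a)$. On a good piece, property (L) on $[a,b]$ then yields
$$Cy(b)\ge\int_I\Big(\frac bt\Big)^{\omega}y(t)\,\frac{dt}t\ge\frac T{3C}\Big(\frac ba\Big)^{\omega}y(a).$$
Thus $q\le3C^3/T$ on a good piece.

*Step 3: good pieces are frequent.* At a cut point that is not the left end of a component, the set $D$ strictly increases. This cannot happen three times in a row. Among any three consecutive cut points, one is therefore the left end $\alpha$ of a component of some $F_\varepsilon$.

The interval $(\alpha,R\alpha)$ contains no cut point of $F_\varepsilon$. It contains at most two of the other set, since it cannot contain a whole component. It is thus covered by at most three pieces, and by property 1 one of these is good.

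It follows that any five consecutive pieces, the first piece of the partition excluded, contain a good one. The product of their factors $q$ is at most $C^8\cdot3C^3/T=1/2$. The product over any $j\ge1$ consecutive pieces is hence at most $C^{10}2^{-\lfloor(j-1)/5\rfloor}$. These bounds are summable in $j$, so iterating (3.7) from $t_0$ to $1$ proves the lemma. ∎

### 3.4. Assembling the two bounds

Every admissible set gives a function $J$ with property (U), which can be bounded by $u$. An extremal set also has property (L), so that the roles can be reversed.

**Theorem 3.6.** *There are universal constants $c,C>0$ with the following property. For every pair $N$ of counting bounds and every $\delta\in(0,1/2]$, the solution $u$ of* (1.2) *satisfies*
$$c\,\min\big\{u(1),\ N_+(\tfrac12)+N_-(\tfrac12)\big\}\le k_\delta(N)\le C\,u(1).$$
*In particular, $k_\delta(N)\asymp u(1)$ if $N_+(1/2)=\infty$ or $N_-(1/2)=\infty$.*

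*Proof.* For the upper bound, let $S\in\mathcal S(N)$ and $k=k_\delta(S)-1$. Since $u(1)\ge\log2$, we may assume that $k\ge2$. As $\rho_k(S)>\delta$, formula (3.1) provides an admissible set of $k+1$ nodes with $\Lambda(X)<1/\delta$. By (3.2),
$$G(0)\le\log(2/\delta)\le2\ell .$$
Lemmas 3.4 and 3.5, with $v=J$ and $y=u$, give $J(1)\lesssim u(1)$. By (3.3) and Lemma 3.2(a), we obtain $k-1\le C_0J(1)\lesssim u(1)$.

For the lower bound, let $k=k_\delta(N)+1$, so that $2\le k\le2k_\delta(N)$. Suppose first that no admissible set has $k+1$ nodes. Then $N_+(1/2)+N_-(1/2)\le k$, since otherwise $k+1$ nodes could be placed in $[-1,-1/2]\cup[1/2,1]$, and the bound holds.

Otherwise, let $X$ be extremal. Applying (3.1) to $\operatorname{diag}(X)$ gives $\Lambda(X)\ge1/\delta$, whence $G(0)\ge\ell$. Lemmas 3.4 and 3.5, now with $v=u$ and $y=J$, give $u(1)\lesssim J(1)$. Finally, (3.3) and (3.6) yield
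$$C_0k\ge\sum_\varepsilon\min\{N_\varepsilon(\tfrac12),J(1)\}\ge\min\{N_+(\tfrac12)+N_-(\tfrac12),\,J(1)\}.\qquad∎$$

## 4. Consequences for saddle point matrices and perspectives

We return to the matrices (1.1), under the standing assumptions of section 1. In both theorems below, the supremum ranges over all dimensions.

**Theorem 4.1.** *Let $N$ be a pair of counting bounds with $N_+(1/4)=\infty$ and $N_-(1)\ge1$, and let $u$ solve* (1.2)*. Consider the matrices* (1.1) *with $\|A\|\le1$ and $\|B\|\le1$ such that, for all $t$, the matrix $A+BB^T$ has at most $N_+(t)$ eigenvalues in $[0,t]$ and $B^TB$ has at most $N_-(t)$ eigenvalues in $[0,t]$. Over this class,*
$$\sup k_\delta(\mathcal A)\asymp u(1).$$
*The same holds over the smaller class in which the bound $N_+$ is imposed on $A$ itself.*

*Proof.* We prove the upper bound for the larger class and the lower bound for the smaller one.

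Let $0<t\le1$. The Schur complement of $A+tI$ in $\mathcal A+tI$ is
$$tI-B^T(A+tI)^{-1}B\preceq tI-\tfrac12B^TB .$$
By the law of inertia, $\mathcal A$ has exactly $m$ negative eigenvalues, and at most $N_-(2t)$ of them lie in $[-t,0)$. The Schur complement of $-tI$ in $\mathcal A-tI$ is
$$A+t^{-1}BB^T-tI\succeq A+BB^T-tI .\tag{4.1}$$
The number of eigenvalues of $\mathcal A$ in $(0,t]$ equals the number of nonpositive eigenvalues of the left-hand side. It is thus at most $N_+(t)$.

Both counts remain valid for $t>1$, because $m\le N_-(1)$ and $N_+(1)=\infty$. Since $\|\mathcal A\|\le2$, we conclude that $\mathcal A/2\in\mathcal S(N(4\,\cdot))$. Theorem 3.6 and (2.1) give $k_\delta(\mathcal A)\lesssim u(4)\le4u(1)$.

Conversely, Theorem 3.6 provides $S\in\mathcal S(N(\cdot/2))$ with $k_\delta(S)\gtrsim u(1/2)\ge u(1)/2$. The matrix $S/2$ obeys the bounds $N$ and has norm at most $1/2$. For each of its positive eigenvalues $x$, take the unconstrained block $[x]$. For each of its negative eigenvalues $-x$, take the block
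$$\begin{bmatrix}1-x&\sqrt x\\ \sqrt x&0\end{bmatrix},$$
whose eigenvalues are $1$ and $-x$. If there is no negative eigenvalue, add one block with $A=B=1$.

After a permutation, the direct sum has the form (1.1). It belongs to the smaller class, since the entries $1-x\ge1/2$ are not restricted by $N_+$. Its spectrum contains that of $S/2$, which proves the lower bound. ∎

We now turn to the setting of [14], in which the constraints are orthonormal and the interaction between the blocks is described by principal angles.

**Theorem 4.2.** *Let $0<\gamma\le1/2$, $0\le\mu_1\le\dots\le\mu_p\le\gamma$, and $0\le c_1\le\dots\le c_p\le1$, with $\mu_1+c_1>0$. Consider the matrices* (1.1) *with $\|A\|\le1$ and $B^TB=I$ that satisfy the following conditions.*

(i) *The $p+1$ smallest eigenvalues of $A$ are at least $\mu_1,\dots,\mu_p,\gamma$, respectively.*

(ii) *For some matrix $U$ of orthonormal eigenvectors associated with the $p$ smallest eigenvalues of $A$, the eigenvalues of $U^TBB^TU$ (the squared cosines), in increasing order, are at least $c_1^2,\dots,c_p^2$.*

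*Let $u$ solve* (1.2) *for the pair* (2.2)–(2.3)*. Over this class,*
$$\sup k_\delta(\mathcal A)\asymp u(1)=u(\gamma)/\sqrt\gamma .$$
*The conclusion is unchanged if the cosines are required to equal $c_1,\dots,c_p$.*

*Proof.* Write a vector as $x=U\xi+w$ with $U^Tw=0$, and put $M=U^TAU+\gamma\,U^TBB^TU$. We have
$$x^TAx\ge\xi^TU^TAU\xi+\gamma\|w\|^2,\qquad\|B^TU\xi\|^2\le2\|B^Tx\|^2+2\|w\|^2 .$$
Therefore
$$\xi^TM\xi+\gamma\|w\|^2\le3\,x^T(A+BB^T)x .$$
The $i$th smallest eigenvalue of $M$ is at least $\max(\mu_i,\gamma c_i^2)\ge\eta_i/2$. Hence $A+BB^T$ has at most $N_+(6t)$ eigenvalues in $[0,t]$, while $B^TB$ has none below $1$. Theorem 4.1 gives $k_\delta(\mathcal A)\lesssim u(6)\le6u(1)$.

For the lower bound, Theorem 3.6 provides a positive definite $S\in\mathcal S(N)$ with $k_\delta(S)\gtrsim u(1)$. Let $x_1\le\dots\le x_r$ be its eigenvalues below $\gamma$. Then $r\le p$ and $x_i\ge\eta_i$. Adapting the $3\times3$ example of [14], consider for $i\le p$ the blocks
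$$\begin{bmatrix}\alpha_i&0&c_i\\0&\gamma&s_i\\c_i&s_i&0\end{bmatrix},\qquad s_i=\sqrt{1-c_i^2},\quad\mu_i\le\alpha_i\le\gamma .$$
For $\alpha_i=\gamma$, the smallest positive eigenvalue of the block is $\gamma$. For $\alpha_i=\mu_i$ it is at most $\eta_i$, as one sees by testing the left-hand side of (4.1), at $t=\eta_i$, with the vector $(s_i,-c_i)^T$. By continuity, for $i\le r$ we can choose $\alpha_i$ so that this eigenvalue equals $x_i$. For $i>r$ we take $\alpha_i=\gamma$.

Finally, we add an unconstrained block $[x]$ for each eigenvalue $x\ge\gamma$ of $S$. The direct sum satisfies (i) and (ii), with cosines exactly $c_1,\dots,c_p$, and its spectrum contains that of $S$. ∎

Without small eigenvalues, the worst-case count is of order $\ell/\sqrt\gamma$. We can now say exactly when it remains of that order.

**Corollary 4.3.** *In the setting of Theorem* 4.2*, put $j=\lceil\ell\rceil$ and $\eta_i=\gamma$ for $i>p$. Let $\bar\eta=(\eta_1\cdots\eta_j)^{1/j}$. Then*
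$$1+\log\frac\gamma{\bar\eta}\ \lesssim\ \frac{\sup k_\delta(\mathcal A)}{\ell/\sqrt\gamma}\ \lesssim\ \Big(\frac\gamma{\bar\eta}\Big)^2 .$$
*Thus, along any family of data, the worst-case count is $O(\ell/\sqrt\gamma)$ if and only if $\gamma/\bar\eta$ stays bounded.*

*Proof.* On $(0,\gamma)$ we have $u\ge\ell$, and so
$$\frac\ell{2j}\min(N_+,j)\le tu'\le\frac u\ell\min(N_+,j).$$
Moreover, $\int_0^\gamma\min(N_+,j)\,dt/t=j\log(\gamma/\bar\eta)$ and $j\le2\ell$. Integration gives
$$1+\tfrac12\log(\gamma/\bar\eta)\le u(\gamma)/\ell\le(\gamma/\bar\eta)^2,$$
and Theorem 4.2 concludes the proof. ∎

The worst-case answer to the question of [14] therefore involves neither the smallest eigenvalue nor the smallest cosine alone. What matters is the geometric mean of the first $\lceil\log(1/\delta)\rceil$ numbers $(1-c_i^2)\mu_i+c_i^2\gamma$.

These results determine orders of magnitude over a class of matrices and over all right-hand sides. An individual system may converge faster, for instance when its eigenvalues are tightly clustered. The constants produced by Lemma 3.5 are universal but very large, and we have not tried to find realistic ones.

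Two extensions seem worth pursuing. For a given matrix, the counting bound in the proof of Theorem 4.2 holds for every cut-off $\gamma\le 1/2$, so one may use its pointwise minimum over several cut-offs. We do not know whether the resulting count is of optimal order when angles are prescribed at many cut-offs at once. It would also be useful to find the counterpart of (1.2) for short recurrences in finite precision.

## Appendix A. Proof of Lemma 3.2

By Lemma 3.1, $G$ is positive and harmonic in the upper half-plane, and $G(\bar z)=G(z)$. We use three standard facts.

1. The function $G(x+iy)$ is nondecreasing in $y\ge0$, because the roots of each $P-w$ are real.
2. The quotient $G(x+iy)/y$ is nonincreasing in $y>0$, by the Poisson representation of positive harmonic functions.
3. By Harnack's inequality, $G\asymp G(it)$ on the segment $[-t,t]+it$ and on the arc $\{te^{i\theta}:\pi/4\le\theta\le3\pi/4\}$.

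(a) The first two inequalities follow from $0\le\varphi_D\le1$. Facts 1 and 3 give $\max_{|z|\le t}G\lesssim G(it)$. On the arc we have $\varphi_D\ge\sin(\pi/8)$, so that $G(it)\lesssim J_D(t)$. Jensen's formula $tJ'=\nu_++\nu_-$ and fact 2 then give
$$\nu_+(t)+\nu_-(t)\le J(et)\lesssim G(iet)\le e\,G(it)\lesssim J(t).$$

(b) Inside a real interval on which $G$ vanishes, $\nu$ has the density $\pi^{-1}\lim_{y\downarrow0}G(x+iy)/y$. For $|x|\le t$, facts 2 and 3 show that this density is at least $G(x+it)/(\pi t)\gtrsim J(t)/t$. Integrating over an interval of length $t/2$ proves the claim.

(c) Put $\theta_+=0$ and $\theta_-=\pi$. The value $\varphi_D(\theta_\varepsilon)$ is $0$ for $\varepsilon\in D$ and $1$ for $\varepsilon\notin D$. In the sense of distributions on the circle, $\varphi_D''+\omega^2\varphi_D$ consists of a point mass $2\omega$ at each $\theta_\varepsilon$ with $\varepsilon\in D$.

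On the cylinder with coordinates $(s,\theta)$, the Laplacian of $G(e^{s+i\theta})$ consists of the measures $2\pi\,d\nu_\varepsilon(e^s)$ on the lines $\theta=\theta_\varepsilon$. We integrate this relation against $\varphi_D/(2\pi)$. This is justified by smoothing $\varphi_D$, since both $G$ and $\varphi_D$ are continuous. For $f(s)=J_D(e^s)$ we obtain
$$f''-\omega^2f=\frac{d}{ds}\bar\nu(e^s)-\frac\omega\pi\sum_{\varepsilon\in D}G(\varepsilon e^s)$$
in the sense of distributions. As $\nu$ has no atoms, $f$ is continuously differentiable.

The left-hand side, multiplied by $e^{\omega s}$, is the derivative of $e^{\omega s}(f'-\omega f)$. This last expression tends to zero as $s\to-\infty$, because $G$ is harmonic near the origin. Integrating up to $s=\log t$ gives (3.4). ∎

## Appendix B. Proof of Lemma 3.4

*The function $u$.* For every $D$, equation (1.2) implies $tu'\le\omega u+\sum_{\varepsilon\notin D}N_\varepsilon$. This integrates to (U) with constant $1$. If $N_\varepsilon\ge2u$ on $(a,b)$ for all $\varepsilon\in D$, then on that interval
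$$tu'\ge\omega u+\tfrac12\sum_{\varepsilon\notin D}\min(N_\varepsilon,u).$$
This integrates to (L) with constant $2$.

*Property* (U) *for $J$.* By (3.4) and (3.3),
$$tJ_D'\le\omega J_D+\bar\nu\le\omega J_D+\sum_{\varepsilon\notin D}N_\varepsilon .$$
We integrate and use $J_D\le J\le C_0J_D$ to obtain (U) with constant $C_0$.

*Property* (L) *for $J$.* Let $X$ be extremal, and assume that $N_\varepsilon\ge2C_0J$ on $(a,b)$ for all $\varepsilon\in D$. By Lemma 3.2(a), $\nu_\varepsilon<N_\varepsilon$ there. Hence (3.5) shows that
$$G(\varepsilon t)=0\qquad(a<t<b,\ \varepsilon\in D).\tag{B.1}$$
Put $a'=4C_0^4\,a$. If $b\le4a'$, then $b/a$ is bounded and (L) follows from the monotonicity of $J$. We therefore assume that $b>4a'$, and we first prove
$$a^{-\omega}J(a)+\int_a^{b/2}t^{-\omega}\,\bar\nu(t)\,\frac{dt}t\ \lesssim\ b^{-\omega}J(b).\tag{B.2}$$

For $D=\emptyset$, this follows from Jensen's formula. Let then $\omega\in\{1/2,1\}$. By (B.1) and Lemma 3.2(a), the term subtracted in (3.4) is at most $C_0J(a)(a/t)^\omega$ for $a\le t\le b$.

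We multiply (3.4) by $t^{-\omega-1}$ and integrate over $[a',b]$. The subtracted term contributes at most
$$\frac{C_0J(a)}{2\omega}\Big(\frac a{a'}\Big)^{\omega}(a')^{-\omega}\le\frac{(a')^{-\omega}J(a')}{2C_0}.$$
In the other term we exchange the integrations and use $\int_r^{2r}t^{-2\omega-1}dt\ge\frac38r^{-2\omega}$. Since $J_D(b)\le J(b)$ and $J_D(a')\ge J(a')/C_0$, we find
$$b^{-\omega}J(b)\ge\frac{(a')^{-\omega}J(a')}{2C_0}+\frac38\int_{a'}^{b/2}r^{-\omega}\,d\bar\nu(r).\tag{B.3}$$
On the other hand, Fubini's theorem gives
$$\omega\int_a^{b/2}t^{-\omega}\,\bar\nu(t)\,\frac{dt}t\le a^{-\omega}\,\bar\nu(a')+\int_{a'}^{b/2}r^{-\omega}\,d\bar\nu(r).$$
Here $\bar\nu(a')\le C_0J(a')$, and $a'/a$ is a universal constant. Together with (B.3), this proves (B.2).

It remains to replace $\bar\nu$ by the quantities appearing in (L). For $t\le b/4$, inequality (3.6) gives $\min\{N_\varepsilon(t),J(t)\}\le C_0\,\nu_\varepsilon(2t)$. After the substitution $t\mapsto2t$, the part of the integrals in (L) over $[a,b/4]$ is therefore $\lesssim J(b)$ by (B.2). The part over $[b/4,b]$ is $\lesssim J(b)$ because $J$ is nondecreasing. The first term of (L) is covered by (B.2), and the proof is complete. ∎

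## References

[1] O. Axelsson and G. Lindskog, *On the rate of convergence of the preconditioned conjugate gradient method*, Numer. Math., 48 (1986), pp. 499–523.

[2] B. Beckermann and A. B. J. Kuijlaars, *Superlinear convergence of conjugate gradients*, SIAM J. Numer. Anal., 39 (2001), pp. 300–329.

[3] S. Bradley and C. Greif, *Eigenvalue bounds for saddle-point systems with singular leading blocks*, arXiv:2205.15430, 2022.

[4] E. W. Cheney, *Introduction to Approximation Theory*, McGraw–Hill, New York, 1966.

[5] J. S. Christiansen, B. Simon, and M. Zinchenko, *Asymptotics of Chebyshev polynomials, V. Residual polynomials*, arXiv:2008.09669, 2020.

[6] A. Greenbaum, *Comparison of splittings used with the conjugate gradient algorithm*, Numer. Math., 33 (1979), pp. 181–194.

[7] A. Greenbaum and L. Gurvits, *Max-min properties of matrix factor norms*, SIAM J. Sci. Comput., 15 (1994), pp. 348–358; see also [8].

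[8] W. Joubert, *A robust GMRES-based adaptive polynomial preconditioning algorithm for nonsymmetric linear systems*, SIAM J. Sci. Comput., 15 (1994), pp. 427–439.

[9] A. Jennings, *Influence of the eigenvalue spectrum on the convergence rate of the conjugate gradient method*, J. Inst. Math. Appl., 20 (1977), pp. 61–72.

[10] W. Krendl, V. Simoncini, and W. Zulehner, *Stability estimates and structural spectral properties of saddle point problems*, Numer. Math., 124 (2013), pp. 183–213.

[11] B. Ya. Levin, *Lectures on Entire Functions*, Transl. Math. Monogr. 150, AMS, Providence, RI, 1996.

[12] J. Liesen and P. Tichý, *The worst-case GMRES for normal matrices*, BIT, 44 (2004), pp. 79–98.

[13] C. C. Paige and M. A. Saunders, *Solution of sparse indefinite systems of linear equations*, SIAM J. Numer. Anal., 12 (1975), pp. 617–629.

[14] D. Ruiz, A. Sartenaer, and C. Tannier, *Refining the lower bound on the positive eigenvalues of saddle point matrices with insights on the interactions between the blocks*, SIAM J. Matrix Anal. Appl., 39 (2018), pp. 712–736.

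[15] T. Rusten and R. Winther, *A preconditioned iterative method for saddlepoint problems*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 887–904.

[16] V. Simoncini and D. B. Szyld, *On the superlinear convergence of MINRES*, in Numerical Mathematics and Advanced Applications 2011, Springer, Berlin, 2013, pp. 733–740.

[17] A. van der Sluis and H. A. van der Vorst, *The rate of convergence of conjugate gradients*, Numer. Math., 48 (1986), pp. 543–560.

[18] A. Wathen, B. Fischer, and D. Silvester, *The convergence rate of the minimal residual method for the Stokes problem*, Numer. Math., 71 (1995), pp. 121–134.
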